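# On the volume of the parameters of approximating ReLU neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Holler and Morina bound the radius $c$ of a box $\{\|\theta\|_\infty\le c\}$ that contains the parameters of a ReLU network approximating a given smooth function. We ask what fraction of the box consists of such parameters. For the unit ball of $\mathcal C^q([0,1]^d)$ and uniform error $\epsilon$, the worst-case fraction is $\exp(-(1+o(1))H(\epsilon))$, where $H$ is the metric entropy of the ball. This holds for a wide range of widths, depths and radii, including the scale of He initialization. No probability distribution on functions does better, not even in the leading constant. Thus $K$ untrained random networks cover the ball asymptotically as well as the best $K$ functions. For fixed, sufficiently large depth and $c\ge1$, we also determine the exact order of the exponent jointly in the accuracy, the width and the radius.

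## 1 Introduction

ReLU networks approximate smooth functions at rates that are well understood in terms of width and depth [2, 9, 11, 16]. Holler and Morina [1] showed that a modification of the construction in [2] needs only polynomially large parameters. One of their motivations is the error analysis of training with random initializations [3, 4]. There, $K$ starting points are drawn uniformly from a box $\{\|\theta\|_\infty\le c\}$, and $c$ has to be large enough for the box to contain a good network.

A bound on $c$ tells us that the set of good parameters is nonempty. Whether a random starting point finds this set depends on its volume. This leads to the following question.

*What fraction of the box realizes an $\epsilon$-approximation of a given smooth function, and how does this fraction depend on the radius and on the architecture?*

The usual estimate places a small cube around one good parameter vector. For width $N$, depth $L$ and $c\geq 1$ it gives the fraction

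$$\exp\big(-\mathcal O\big(N^2L\log((cN)^L/\epsilon)\big)\big),\tag{1}$$

so every parameter has to be paid for. In the other direction, no distribution can give mass much larger than $e^{-H(\epsilon)}$ to the $\epsilon$-neighborhood of every function in a class of metric entropy $H(\epsilon)$. We show that this second bound is attained.

**Theorem** (Simplification of Theorem 3). *Let $\mathcal F$ be the unit ball (2) of $\mathcal C^q([0,1]^d)$ and $H(\epsilon)\asymp\epsilon^{-d/q}$ its metric entropy. Fix a depth $L\ge L_0(d,q)$. Let $\phi_\theta$ be the fully connected ReLU network of width $N\ge C(\epsilon^{-d/q}/\log(1/\epsilon))^{1/2}$ with independent parameters uniform on $[-c,c]$, where $c\ge1$. Then, for small $\epsilon$,*

$$\sup_{f\in\mathcal F}\,-\log\mathbb P\big(\|\phi_\theta-f\|_\infty\le\epsilon\big)\asymp \epsilon^{-d/q}+N+\log(1+c).$$

*If $N+\log c=o(\epsilon^{-d/q})$, the left-hand side equals $(1+o(1))H(\epsilon)$.*

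So the network may have almost $H(\epsilon)^2$ parameters, and the box may be almost exponentially large in $H(\epsilon)$, with no loss to first order. For example, on $[0,1]$ such a random network is $\epsilon$-close to any given 1-Lipschitz function with $|f(0)|\le1$ with probability at least $2^{-(1+o(1))/\epsilon}$. The base 2 is optimal.

**Scope of the paper.** Section 2 relates the result to earlier work. Section 3 contains the main theorem and the construction behind it. Appendix A proves the negative result that excessive width reduces the volume. Appendix B treats the asymptotics of $H$.

## 2 Comparison to existing literature

The optimization error in [3, 4] is estimated through the best of the $K$ starting points, by an argument of type (1). In Bayesian statistics our probability is called the prior mass. Kong and Kim [6] bound it for fully connected networks with general priors and a width matched to the accuracy. Castillo and Egels [7] allow oversized architectures by using heavy-tailed priors. Nguyen, Westerhout and Arbel [8] treat shallow networks of random width. These bounds exceed $H(\epsilon)$ by logarithmic factors.

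| Result | Setting | Bound on $-\log\mathbb P$ |
|---|---|---|
| (1) with [1] | architecture and radius matched to $\epsilon$ | $\mathcal O(\epsilon^{-d/q}\log^3(1/\epsilon))$ |
| [6], [7] | matched width, or heavy tails | $\epsilon^{-d/q}\log^{\mathcal O(1)}(1/\epsilon)$ |
| [8] | random width, smoothness at most 1 | $\mathcal O(\epsilon^{-d/q}\log(1/\epsilon))$ |
| (1) with [10] | $d=q=1$, matched architecture | $\mathcal O(\epsilon^{-1})$ |
| Theorem 3 | all $d,q$, all sufficient widths, all $c\ge1$ | $(1+o(1))H(\epsilon)+\mathcal O(L(N+\log(1+c)))$ |

*Table 1: Probability that a random network approximates a function of smoothness $q$.*

The fourth row illustrates a general point. An approximation theorem with the sharp fixed-depth rate $(N^2\log N)^{-q/d}$ and polynomially bounded parameters removes the logarithms from (1) for a matched architecture. See [9, 10, 11] for sharp rates. This route gives an unspecified multiple of $H(\epsilon)$, because each parameter must be prescribed to more digits than it stores. To our knowledge, the leading constant and the two-sided dependence on $N$ and $c$ are new.

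Our construction leaves almost all weights of the relevant subnetwork free. The network turns them into exactly independent uniform variables, and uses these to select words from an optimal local code.

Several ingredients are borrowed.

- Switching off redundant neurons to obtain a narrow subnetwork appears in Buzaglo et al. [12], for quantized weights.
- Storing $m^2$ numbers between two layers of width $m$ is the idea of the interpolation lemma of [13], which is analyzed in [1].
- Composed tent maps, and their use for generating randomness, are from [14].
- The covering argument is Shannon's random coding, and Appendix A uses the small-ball method of [15].

## 3 Volume of parameters of approximating neural networks

We write $\sigma$ for the ReLU and count depth as in [1].

**Definition 1.** For $N,L\ge2$ let $n_0=d$, $n_1=\dots=n_{L-1}=N$ and $n_L=1$. For $\theta=(w^l,b^l)_{l=1}^L$ with $w^l\in\mathbb R^{n_l\times n_{l-1}}$ and $b^l\in\mathbb R^{n_l}$, set

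$$h^0(x)=x,\qquad h^l=\sigma(w^lh^{l-1}+b^l)\quad(1\le l<L),\qquad \phi_\theta=w^Lh^{L-1}+b^L .$$

Under $\mathbb P$, all weights and biases are independent and uniform on $[-c,c]$.

Fix $d,q\in\mathbb N$. A leading constant depends on the choice of norm, and we use the ball

$$\mathcal F=\big\{f\in\mathcal C^q([0,1]^d):\ |\partial^\alpha f(0)|\le1\text{ for }|\alpha|<q,\ \ \|\partial^\alpha f\|_\infty\le1\text{ for }|\alpha|=q\big\}.\tag{2}$$

It is bounded in the usual norm $\max_{|\alpha|\le q}\|\partial^\alpha f\|_\infty$ and contains the unit ball of that norm. Let $\mathcal F_0\subset\mathcal F$ consist of the functions with $\partial^\alpha f(0)=0$ for $|\alpha|<q$.

Let $H(\epsilon)$ and $H_0(\epsilon)$ be the natural logarithms of the least numbers of closed sup-norm balls of radius $\epsilon$, with arbitrary centers, that cover $\mathcal F$ and $\mathcal F_0$. By [5], $H(\epsilon)\asymp\epsilon^{-d/q}$. Appendix B shows that, for some $\kappa=\kappa(d,q)\in(0,\infty)$,

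$$\lim_{\epsilon\to0}\epsilon^{d/q}H(\epsilon)=\lim_{\epsilon\to0}\epsilon^{d/q}H_0(\epsilon)=\kappa .\tag{3}$$

It is classical that $\kappa(1,1)=\log2$, see [5]. The quantity we study is

$$I_{N,L,c}(\epsilon)=\sup_{f\in\mathcal F}\,-\log\mathbb P\big(\|\phi_\theta-f\|_\infty\le\epsilon\big).$$

We use the following fixed-depth case of the main result of [1].

**Theorem 2** ([1, Theorem 3]). *For $d',q'\in\mathbb N$ there is $C$ with the following property. If $\|g\|_{\mathcal C^{q'}([0,1]^{d'})}\le1$ and $n\in\mathbb N$, then some ReLU network of width at most $Cn\log(8n)$, depth at most $C$ and parameters bounded by $Cn^C$ approximates $g$ uniformly within $Cn^{-2q'/d'}$.*

Our main result is as follows.

**Theorem 3.** *Let $1\le\beta<2$ and $0\le a<\beta/2$. There are $L_0,C,\epsilon_0>0$, depending only on $d,q,a,\beta$, such that for*

$$\epsilon\le\epsilon_0,\qquad N\ge C\Big(\frac{\epsilon^{-d/q}}{\log(1/\epsilon)}\Big)^{1/2},\qquad L_0\le L\le N^2,\qquad c\ge N^{-a}\tag{4}$$

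*we have*

$$(1-o(1))H(\epsilon)\ \le\ I_{N,L,c}(\epsilon)\ \le\ (1+o(1))H(\epsilon)+CL\big(N^\beta+\log(1+c)\big).\tag{5}$$

*The terms $o(1)$ tend to zero as $\epsilon\to0$, uniformly in $N,L,c$. If $a<1/2$, then also*

$$I_{N,L,c}(\epsilon)\ge C^{-1}\big(N+\log(1+c)\big).\tag{6}$$

The theorem in the introduction is the case $a=0$, $\beta=1$. The scale $c=\sqrt{6/N}$ of He initialization [18] is covered by $a=1/2$ and any $\beta>1$.

At fixed depth, the condition on $N$ is necessary up to a constant. Indeed, if $I_{N,L,c}(\epsilon)<\infty$, then the architecture shatters a set of order $\epsilon^{-d/q}$ points, while its VC dimension is $\mathcal O(N^2\log N)$, see [16].

**Corollary 4.** *Let $a,\beta,L_0$ be as above, and let $\theta_1,\dots,\theta_K$ be independent samples from $\mathbb P$, with $N,L,c$ depending on $K$. Assume that $N^2\ge C\log K/\log\log K$ for a sufficiently large $C$, that $L\ge L_0$ and $c\ge N^{-a}$, and that $L(N^\beta+\log(1+c))=o(\log K)$. Then, as $K\to\infty$,*

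$$\Big(\frac{\log K}{\kappa}\Big)^{q/d}\ \sup_{f\in\mathcal F}\ \min_{1\le i\le K}\|\phi_{\theta_i}-f\|_\infty\longrightarrow1\quad\text{in probability}.$$

*For any choice of $K$ functions in place of the $\phi_{\theta_i}$, the lower limit is at least 1.*

The proof has four steps, which correspond to the following subsections.

1. Two layers of width about $m$, joined by random weights, provide $m^2$ independent uniform variables that can be read individually.
2. A decoder with few prescribed parameters turns these variables into an approximation of $f$ with probability $e^{-(1+o(1))H(\epsilon)}$.
3. A fully random network contains this decoder with sufficiently large probability.
4. A covering argument gives the converse.

From now on, $C$ denotes constants depending only on $d,q,a,\beta$, and $\epsilon$ is sufficiently small. All estimates are uniform in $f\in\mathcal F$. We set

$$\lambda=\log\frac1\epsilon,\qquad \delta=\frac1\lambda,\qquad \gamma=\frac{d}{4q\kappa(d+1)},\qquad R=\big\lceil(\gamma\lambda)^{-1/d}\epsilon^{-1/q}\big\rceil,\qquad m=\lceil R^{d/2}\rceil .$$

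Thus $m^2\asymp\epsilon^{-d/q}/\lambda$.

### 3.1 Reading independent variables from a random layer

Let $T(y)=\operatorname{dist}(y,2\mathbb Z)$ and $M=(m+1)^2$. A *table* is a matrix $A=(A_{ij})_{0\le i<m,\,0\le j\le m}$ with entries in $[-1,1]$. For $n\in\mathbb R$ define $t(n)=mT(n/m)$ and

$$Y_A(n)=\sum_{i=0}^{m-1}\sigma\Big(\sum_{j=0}^mA_{ij}\,\sigma\big(t(n)-j+1\big)+4M(n-im)+2M\Big),\qquad U_A(n)=T(Y_A(n)).\tag{7}$$

We call the neurons $\sigma(t(n)-j+1)$ *column neurons*.

**Lemma 5.** *If the entries of $A$ are independent and uniform on $[-1,1]$, then $U_A(0),\dots,U_A(m^2-1)$ are independent and uniform on $[0,1]$.*

*Proof.* Let $n\in\{0,\dots,m^2-1\}$, $s=\lfloor n/m\rfloor$ and $t=t(n)\in\{0,\dots,m\}$. The map $n\mapsto(s,t)$ is injective.

The inner sum in (7) has modulus at most $M$. The term $4M(n-im)+2M$ is an even integer, which is at least $2M$ for $i\le s$ and at most $-2M$ for $i>s$. Hence

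$$Y_A(n)\equiv\sum_{i\le s}\sum_{j\le t}(t-j+1)A_{ij}\pmod 2 .$$

The right-hand side is $A_{st}$ plus a function of lexicographically earlier entries. Given all earlier entries, it is uniform on an interval of length 2, so $U_A(n)$ is uniform on $[0,1]$. The variables $U_A(n')$ belonging to earlier pairs are functions of these earlier entries. This proves independence. ∎

### 3.2 Construction of the decoder

Call a network *small* if it has depth at most $C$, width $o(m)$ and parameters bounded by $\epsilon^{-C}$. Smallness is preserved by a bounded number of compositions, parallelizations and pointwise maxima, and by linear combinations with coefficients bounded by $\epsilon^{-C}$. A bounded number of values can be carried through any layer using $y=\sigma(y)-\sigma(-y)$.

For $w\in\mathbb N$ we have $T(wT(y))=T(wy)$. On $[-1,1]$, the map $y\mapsto T(wy)$ needs one hidden layer with width and parameters $\mathcal O(w)$. Taking $w=\lceil\sqrt m\rceil$ and composing a bounded number of times, we see that a small network realizes $T$ exactly on any interval $[-\epsilon^{-C},\epsilon^{-C}]$.

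**Proposition 6.** *For every $f\in\mathcal F$ there is a network $\Phi_A$ of depth at most $C$ and width at most $2m$, depending on $4^d$ tables $A=(A^e)_e$, with the following properties.*

*(a) Each table entry occurs as exactly one weight between hidden layers. The column neurons have no other nonzero outgoing weights.*

*(b) The remaining parameters do not depend on $A$ and are bounded by $\epsilon^{-C}$. Their number, zero weights included, is $o(m^2)$.*

*(c) For independent uniform table entries, $\|\Phi_A-f\|_\infty\le(1-\delta)\epsilon$ with probability at least $e^{-(1+o(1))H(\epsilon)}$.*

*Proof.* **Removing the coarse part.** Let $\rho=\lambda^{4q+6}\epsilon^{1/q}$. Extend $f$ boundedly to $W^{q,\infty}(\mathbb R^d)$ and mollify at scale $\rho$, using a smooth compactly supported kernel of integral 1 whose moments of orders $1,\dots,q$ vanish. This gives $f=\tilde f+r$ on $[0,1]^d$ with

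$$\|\tilde f\|_{\mathcal C^{q+1}}\le C\rho^{-1},\qquad \|r\|_\infty\le C\rho^q,\qquad \operatorname{Lip}(r)\le C\rho^{q-1}.\tag{8}$$

Apply Theorem 2 to a normalized multiple of $\tilde f$, with $q'=q+1$ and $n=\lceil\epsilon^{-d/(2q)}\lambda^{-2}\rceil$. We obtain a network $\psi$ of width $\mathcal O(\epsilon^{-d/(2q)}/\lambda)=o(m)$. It is small, and

$$\|\psi-\tilde f\|_\infty\le C\rho^{-1}\epsilon^{(q+1)/q}\lambda^{4(q+1)/d}\le C\epsilon\lambda^{-2}\le\delta\epsilon.\tag{9}$$

**A code for the remainder.** For $k\in\{0,\dots,R-1\}^d$ and $z\in[0,1]^d$ put $r_k(z)=\epsilon^{-1}r((k+z)/R)$. By (8), the supremum norm and the Lipschitz constant of $r_k$ are at most $\lambda^C$.

Expand $f$ to order $q-1$ and $\tilde f$ to order $q$ at $k/R$. The remainder of $f$ equals $R^{-q}g_k(z)$ with $g_k\in\mathcal F_0$. The remainder of $\tilde f$ is at most $C\rho^{-1}R^{-q-1}\le\delta\epsilon$. Therefore

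$$\|r_k-(\epsilon R^q)^{-1}g_k-P_k\|_\infty\le\delta$$

for a polynomial $P_k$ of degree at most $q$, and necessarily $\|P_k\|_\infty\le\lambda^C$.

Cover these polynomials by $\lambda^C$ balls of radius $\delta$. Cover $\mathcal F_0$ optimally by balls of radius $\tau=(1-6\delta)\epsilon R^q$. Then all $r_k$ lie in $Q$ balls of radius $1-4\delta$, where $\log Q=H_0(\tau)+\mathcal O(\log\lambda)$. Since $\tau^{-d/q}=(1+o(1))\gamma\lambda$, (3) yields

$$Q\le\epsilon^{-2\kappa\gamma},\qquad R^d\log(2Q)=(1+o(1))H(\epsilon).\tag{10}$$

Assign to each $k$ the index $j(k)\in\{0,\dots,Q-1\}$ of a ball containing $r_k$, and let

$$G_j=\tfrac12\Big(\max_{j(k)=j}r_k+\min_{j(k)=j}r_k\Big),$$

with $G_j=0$ for unused indices. Then $\|G_{j(k)}-r_k\|_\infty\le1-4\delta$. Each $G_j$ has supremum norm and Lipschitz constant at most $\lambda^C$.

Let $\chi$ be the trapezoidal function that equals 1 on $[1/4,3/4]$ and vanishes outside $[0,1]$. The function

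$$G(u,z)=\sum_j\chi(Qu-j)G_j(z)$$

on $[0,1]^{d+1}$ has Lipschitz constant at most $Q\lambda^C$. Mollify it and apply Theorem 2 with $d'=d+1$ and $q'=1$. This gives a network $\tilde G$ with $\|\tilde G-G\|_\infty\le\delta$ and width at most

$$Q^{(d+1)/2}\lambda^C\le\epsilon^{-d/(4q)}\lambda^C .$$

So $\tilde G$ is small. Moreover, $\|\tilde G\|_\infty\le\Lambda:=\|r\|_\infty/\epsilon+1$.

**Localization.** The median construction of [1, 2] evaluates several copies of one network, and a random table cannot be copied. We use a penalized maximum instead.

Let $\omega=\delta\epsilon$ and $y_i=\omega+(R-2\omega)x_i\in[\omega,R-\omega]$. For $e\in\{0,1,2,3\}^d$ define

$$v_{e,i}=2T\Big(\frac{y_i-e_i+1/2}{2}\Big)-\frac12,\qquad z_{e,i}=\sigma(v_{e,i})-\sigma(v_{e,i}-1),\qquad n_e=\sum_{i=1}^d(y_i-v_{e,i})R^{i-1},$$

$$p_e=\sum_{i=1}^d\sigma\Big(2T\Big(\frac{y_i-e_i-1/2}{2}\Big)-\frac12\Big)=\sum_{i=1}^d\operatorname{dist}\big(y_i,\ e_i+[0,1]+4\mathbb Z\big).$$

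Small networks realize all these functions of $x$. Set

$$\Phi_A(x)=\psi(x)+\epsilon\max_e\Big\{\tilde G\big(U_{A^e}(n_e),z_e\big)-\frac{2\Lambda}{\omega}\,p_e\Big\}.\tag{11}$$

**Properties (a) and (b).** First compute $\psi$ and all $z_e,n_e,t(n_e),p_e$ by a small network. Next evaluate the sums $Y_{A^e}(n_e)$ one after another. Each takes two layers of width $m+\mathcal O(1)$, and we follow it by a layer of bounded width. Apart from its table, each evaluation involves $o(m^2)$ parameters. A small network then completes (11), since all arguments of $T$ are bounded by $\epsilon^{-C}$ uniformly in $x$ and $A$.

**Property (c).** Let $e(k)=k\bmod4$ and $n(k)=\sum_ik_iR^{i-1}<m^2$. Call $A$ *good* if

$$Q\,U_{A^{e(k)}}(n(k))-j(k)\in[1/4,3/4]\qquad\text{for all }k.$$

By Lemma 5 this has probability exactly $(2Q)^{-R^d}$, which has the required size by (10).

Let $A$ be good and $x\in[0,1]^d$. Suppose that $p_e<\omega$. Then each $y_i$ has distance less than $\omega$ from $[k_i,k_i+1]$, for some $k\equiv e\pmod4$. Since $y_i\in[\omega,R-\omega]$, we have $0\le k_i<R$. Consequently $v_e=y-k$ and $n_e=n(k)$, and the coordinates of $(k+z_e)/R$ differ from those of $x$ by at most $2\omega/R$. It follows that

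$$\big|\epsilon\,\tilde G(U_{A^e}(n_e),z_e)-r(x)\big|\le\delta\epsilon+(1-4\delta)\epsilon+C\omega/R\le(1-2\delta)\epsilon .$$

If instead $p_e\ge\omega$, the term in braces in (11) is at most $-\Lambda\le r(x)/\epsilon$. Finally, $p_e=0$ for at least one $e$. Hence $|\Phi_A(x)-\psi(x)-r(x)|\le(1-2\delta)\epsilon$, and (9) finishes the proof. ∎

### 3.3 Finding the decoder in a random network

We now prove the upper bound in (5). By (4) we may assume $N\ge3m$, so $\epsilon^{-1}\le N^C$. Fix $f$ and take $\Phi_A$ from Proposition 6. We first build a *template* of depth $L$ that realizes $\Phi_A$ with parameters in $[-c,c]$ and table weights $cA$.

**Normalization.** Choose $B_1\le N^C$ with $|\Phi_A|\le B_1$ for all $x$ and $A$. Turn the output into the hidden neuron $\sigma(\Phi_A+B_1)$, and let $D\le C$ be the resulting number of hidden layers. Choose $B=N^C\ge B_1$ larger than $N^4$ times the modulus of every parameter and $N^4$ times the sum of the activations in every layer, for all $x$ and $A$. Make the following changes.

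- Add to each layer a *reference neuron* of constant value $B$, using the bias $B$ in the first layer and the weight 1 afterwards.
- Replace each bias $b$ after the first layer by the weight $b/B$ from the preceding reference neuron.
- Divide the incoming parameters of the column neurons by $B$, and multiply the tables by $B$.
- Multiply all parameters by $c/B$.

All parameters now lie in $[-c,c]$, and the table weights are $cA$. By positive homogeneity, the reference neuron of layer $l\le D$ has the value $\mu_l=c^lB^{1-l}$. Layer $D$ has two neurons, with values $\mu_D$ and $\mu_Ds(x)$, where

$$s=(\Phi_A+B_1)/B\in[0,N^{-4}].$$

**Amplification.** Let $J=\lceil N^{(2a+\beta)/4}\rceil$. Then

$$2J\le N,\qquad cJ\ge N^{(\beta-2a)/4},\qquad J^2\log N\le CN^\beta .$$

Give each of the layers $D+1,\dots,L-2$ a group of $J$ reference neurons and a group of $J$ signal neurons. Give layer $L-1$ one neuron of each kind. In these layers use the weight $c$ between neurons of the same kind, and set all other parameters to zero. The two kinds then have the values $\mu_l$ and $\mu_ls(x)$, where

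$$\mu_l=c^{D+1}B^{1-D}(cJ)^{l-D-1},\qquad D<l<L .$$

If $L_0$ is large enough, then $c\mu_{L-1}\ge B$. So the output weights $-B_1/\mu_{L-1}$ and $B/\mu_{L-1}$ lie in $[-c,c]$. With output bias zero they realize $\Phi_A$.

In every hidden layer we have

$$cN^{-C}\le\mu_l\le(N(1+c))^L,\tag{12}$$

and the activations of the non-reference neurons sum to at most $\mu_lN^{-3}$.

**Three independent events.** Place the template in the first neurons of each layer of $\phi_\theta$, and call the other neurons *spare*. Let $\eta=N^{-C_1}$, with $C_1$ chosen below. Consider the following events.

- $E_1$: The weights in the table positions equal $cA$ for a good $A$.
- $E_2$: The other template weights in hidden layers and the first-layer template biases are within $c\eta$ of their prescribed values. The template biases in layer $l$, $2\le l<L$, have modulus at most $\eta\mu_l$. The two output weights are within $\eta/\mu_{L-1}$ of their prescribed values, and the output bias has modulus at most $\eta$.
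- $E_3$: Each spare neuron in the first layer has only nonpositive parameters. Each later spare neuron has a nonpositive bias, and its weights from the reference neurons sum to at most $-c/2$.

These events concern disjoint sets of parameters, and the prescribed values do not depend on $A$. Hence they are independent.

**The events imply approximation.** Assume that all three occur, and first delete the spare neurons. Let $\mu_l\xi_l$ be the largest deviation of an activation in layer $l$ from its value in the template with the same $A$, taken over all $x$. Then $\xi_1\le(d+1)\eta$. Let $S_l$ be the largest absolute row sum of the $l$-th template matrix. For $2\le l<L$,

$$\mu_l\xi_l\le S_l\mu_{l-1}\xi_{l-1}+Nc\eta\,\mu_{l-1}(1+\xi_{l-1})+\eta\mu_l .$$

For $l\le D$ we have $S_l\le cN$ and $c\mu_{l-1}=B\mu_l$. For $l>D$ we have $S_l\mu_{l-1}=\mu_l\ge c\mu_{l-1}$. As long as $\xi_{l-1}\le1$, this gives

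$$\xi_l\le NB(\xi_{l-1}+3\eta)\quad(l\le D),\qquad \xi_l\le\xi_{l-1}+3N\eta\quad(l>D).$$

Since $D\le C$ and $L\le N^2$, we obtain $\xi_l\le N^C\eta$ for all $l$, with $C$ independent of $C_1$. Choose $C_1$ so large that $\xi_l\le N^{-4}$ for all $l$ and

$$2B\xi_{L-1}+5\eta\le\delta\epsilon .$$

The left-hand side bounds the change of the output. So the output is within $\epsilon$ of $f$.

Now restore the spare neurons. Those in the first layer vanish on $[0,1]^d$. If those in layer $l-1$ vanish, the argument of $\sigma$ in a spare neuron of layer $l$ is at most

$$c\mu_{l-1}\big(-\tfrac12+N^{-3}+N\xi_{l-1}\big)<0.\tag{13}$$

By induction all spare neurons vanish, whatever their outgoing weights are. Hence $\|\phi_\theta-f\|_\infty\le\epsilon$.

**Probability of the events.** By the proof of Proposition 6,

$$-\log\mathbb P(E_1)=(1+o(1))H(\epsilon).$$

The event $E_2$ constrains $o(m^2)+\mathcal O(LJ^2)$ parameters of hidden layers. By (12), each constraint has probability at least $N^{-C}$. Each of the three output constraints has probability at least $(N(1+c))^{-CL}$.

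If $N\le\epsilon^{-2d/q}$, then $o(m^2)\log N=o(H(\epsilon))$. Otherwise $m^2\log N\le\sqrt N\log N\le N$. In both cases

$$-\log\mathbb P(E_2)\le o(H(\epsilon))+CL\big(N^\beta+\log(1+c)\big).$$

A spare neuron in the first layer satisfies its condition with probability $2^{-d-1}$. For a later one it suffices that one reference weight is at most $-c/2$, that the other reference weights have a nonpositive sum, and that the bias is nonpositive. This has probability at least $1/16$. Thus $-\log\mathbb P(E_3)\le CNL$.

Adding the three estimates proves the upper bound in (5). ∎

### 3.4 The converse and the proof of Corollary 4

Let $p=\exp(-I_{N,L,c}(\epsilon))$. Choose a $\delta\epsilon$-net of $\mathcal F$ that is contained in $\mathcal F$ and has at most $e^{H(\delta\epsilon/2)}$ elements. A union bound gives

$$\mathbb P\Big(\sup_{f\in\mathcal F}\min_{i\le K}\|\phi_{\theta_i}-f\|_\infty>(1+\delta)\epsilon\Big)\le\exp\big(H(\delta\epsilon/2)-Kp\big).\tag{14}$$

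For $K=\lceil(H(\delta\epsilon/2)+1)/p\rceil$ the right-hand side is less than 1. So some $K$ balls of radius $(1+\delta)\epsilon$ cover $\mathcal F$, and

$$H((1+\delta)\epsilon)\le\log K\le I_{N,L,c}(\epsilon)+\mathcal O(\lambda).$$

By (3), this is the lower bound in (5). The argument applies to any distribution on continuous functions.

Conditioning on all parameters except the output bias gives $\mathbb P(|\phi_\theta(0)-f(0)|\le\epsilon)\le\epsilon/c$. Together with Proposition 9 in Appendix A, this proves (6) and completes the proof of Theorem 3. ∎

*Proof of Corollary 4.* The lower bound for arbitrary $K$ functions follows from (3). For the upper bound, fix $t>0$ and let $\epsilon=(1+t)(\kappa/\log K)^{q/d}$. The assumptions imply (4) for large $K$. In particular, $L\le N^{-1}\log K\le N^2$. By (5),

$$I_{N,L,c}(\epsilon)\le\big((1+t)^{-d/q}+o(1)\big)\log K .$$

So $Kp$ grows at least like a positive power of $K$, while $H(\delta\epsilon/2)$ is polylogarithmic in $K$. The right-hand side of (14) therefore tends to zero. ∎

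**Remark 7 (Gaussian parameters).** The bounds (5) and Corollary 4 also hold for independent parameters distributed as $cX$, where $X$ is symmetric, integrable, and has a density bounded away from zero on $[-1,1]$. The constants then depend on $X$.

To see this, restrict the template parameters to $[-c,c]$. Compared with the uniform law, $E_1\cap E_2$ loses at most a factor $\exp(C(m^2+LJ^2))$, which (5) absorbs. In $E_3$, require in addition that the incoming weights of each spare neuron after the first layer have modulus at most $cN^2$. For a given neuron this fails with probability $\mathcal O(1/N)$, so its condition still holds with probability at least $1/C$. The two positive terms in (13) are multiplied by $N^2$, and the sum stays negative.

**Remark 8 (Regression).** Let $y_i=f(x_i)+\zeta_i$ for $1\le i\le n$, with arbitrary design points and independent standard Gaussian noise. Let $\hat f$ be the mean of $\phi_\theta$ under the law with $\mathbb P$-density proportional to $\exp(-\frac14\sum_i(y_i-\phi_\theta(x_i))^2)$. With $\|\cdot\|_n$ the empirical norm, the oracle inequality of [17] states that

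$$\mathbb E\|\hat f-f\|_n^2\le\int\|\phi_\theta-f\|_n^2\,d\pi(\theta)+\frac4n\operatorname{KL}(\pi\,\|\,\mathbb P)\qquad\text{for every law }\pi .$$

Taking for $\pi$ the law $\mathbb P$ conditioned on $\|\phi_\theta-f\|_\infty\le\epsilon$ bounds the risk by $\epsilon^2+4I_{N,L,c}(\epsilon)/n$. Now let $c=1$ and $N=\lceil n^\nu\rceil$, and fix a sufficiently large depth. This single prior attains the rate $n^{-2q/(2q+d)}$, without logarithmic factors, for every $q$ with $\nu\le d/(2q+d)\le2\nu$.

## 4 Conclusions

We have determined, to first order in the exponent, the worst-case relative volume of the parameters that approximate a smooth function. It is governed by the metric entropy of the function class, and the number of parameters does not enter at this order.

For random initialization, polynomial growth of the radius is much more than is needed. At fixed depth, every $c\ge1$ with $\log c=o(\epsilon^{-d/q})$ gives the same leading term. The polynomial bound of [1] matters in another place: it makes the prescribed part of the decoder likely enough to occur at random.

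We have not shown that the linear dependence on $L$ in (5) is sharp. Nor do we treat growing depth with widths below (4), where approximation is still possible.

## Appendix A: The cost of large width

**Proposition 9.** *Let $0\le a<1/2$ and $B_0>0$. There are $L_0,N_0,\gamma_0>0$ such that, for $N\ge N_0$, $L_0\le L\le N^2$ and $c\ge N^{-a}$,*

$$\mathbb P(\|\phi_\theta\|_\infty\le B_0)\le e^{-\gamma_0N}.$$

*Proof.* Let $x_j=(j/N,0,\dots,0)$. For odd $j$ with $1\le j<N$, define

$$\Delta_jg=g(x_{j+1})-2g(x_j)+g(x_{j-1}).$$

**The first layer.** Say that a first-layer neuron $\sigma(w\cdot x+b)$ *marks* $j$ if $w_1\ge c/2$ and $|b/w_1+j/N|\le1/(2N)$. Then $\Delta_j$ of this neuron is at least $c/(4N)$, and $\Delta_{j'}$ of it vanishes for all other odd $j'$.

A given neuron marks a given $j$ with probability at least $1/(16N)$. So the expected number of marked indices is at least $(1-e^{-1/16})\lfloor N/2\rfloor$. Changing one neuron changes this number by at most 1. By McDiarmid's inequality, at least $N/50$ indices are marked, except with probability $e^{-N/C}$.

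On this event select the first $r=\lfloor\gamma_1N\rfloor$ marked indices, where $\gamma_1\le1/50$ is a small absolute constant. Let $M_l\in\mathbb R^{N\times r}$ have the entries $\Delta_jh^l_i$ for the selected $j$. The matrix $M_1$ contains a diagonal $r\times r$ submatrix with diagonal entries at least $c/(4N)$. Hence its least singular value satisfies $s_{\min}(M_1)\ge c/(4N)$.

**The later layers.** Given the layers before $l$, the rows of $M_l$ are independent copies of a vector $Z(w,b)$. Since $\sigma(t)-\sigma(-t)=t$ and $\Delta_j$ annihilates constants,

$$Z(w,b)\cdot v-Z(-w,-b)\cdot v=w\cdot M_{l-1}v\qquad\text{for }v\in\mathbb R^r .$$

We have $\mathbb E(w\cdot u)^2=c^2|u|^2/3$ and $\mathbb E(w\cdot u)^4\le3(\mathbb E(w\cdot u)^2)^2$. The Paley–Zygmund inequality gives $\mathbb P(|w\cdot u|\ge c|u|/3)\ge4/27$. By symmetry of $(w,b)$,

$$\mathbb P\big(|Z\cdot v|\ge c|M_{l-1}v|/6\big)\ge2/27\qquad\text{for every }v.\tag{15}$$

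The sets $\{z\in\mathbb R^r:|z\cdot v|\ge t\}$ form a class of VC dimension $\mathcal O(r)$. So the largest deviation of their empirical frequencies from their probabilities has expectation $\mathcal O(\sqrt{r/N})$, see [19, Theorem 8.3.23]. Choose $\gamma_1$ so that this expectation is at most $1/54$.

By McDiarmid's inequality, except with probability $e^{-N/C}$, for every $v$ at least $N/27$ rows satisfy the inequality in (15). In that case

$$s_{\min}(M_l)\ge\frac{c\sqrt N}{32}\,s_{\min}(M_{l-1}).$$

Since $c\sqrt N\ge N^{1/2-a}$, for large $L_0$ and $N_0$ we get $s_{\min}(M_{L-1})\ge N/c$, except with probability $Le^{-N/C}$.

**The output layer.** By the Cauchy–Binet formula, $M_{L-1}$ then has an $r\times r$ minor of modulus at least $(N/c)^r2^{-N/2}$. If $\|\phi_\theta\|_\infty\le B_0$, then $w^LM_{L-1}\in[-4B_0,4B_0]^r$. Condition on the output weights outside the rows of this minor. The probability of the last event is then at most

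$$\frac{(8B_0)^r}{(2c)^r(N/c)^r2^{-N/2}}=\Big(\frac{4B_0}{N}\Big)^r2^{N/2}\le e^{-N}$$

for large $N$. As $L\le N^2$, the proposition follows. ∎

## Appendix B: The entropy constant

We prove (3) by a standard type of subadditivity argument. Fix $\tau,t\in(0,1)$ and let $R\in\mathbb N$ be arbitrary. On each of the $R^d$ subcubes of side $1/R$, a function $f\in\mathcal F$ is the sum of a polynomial of degree less than $q$ and a rescaled element of $R^{-q}\mathcal F_0$. Covering the second summands within $\tau R^{-q}$ takes at most $\exp(R^dH_0(\tau))$ choices.

For the polynomials, first specify $f$ within $R^{-q}$. By [5] this takes at most $e^{CR^d}$ choices. It confines each polynomial to a set of diameter $CR^{-q}$ in a space of fixed dimension. Such a set is covered by $(C/(t\tau))^C$ balls of radius $t\tau R^{-q}$. Therefore

$$H\big((1+t)\tau R^{-q}\big)\le R^d\Big(H_0(\tau)+C\log\frac{C}{t\tau}\Big).$$

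Taking $R=\lceil((1+t)\tau/\epsilon)^{1/q}\rceil$ gives

$$\limsup_{\epsilon\to0}\epsilon^{d/q}H(\epsilon)\le((1+t)\tau)^{d/q}\Big(H_0(\tau)+C\log\frac{C}{t\tau}\Big).$$

Let $\tau\to0$ along a sequence realizing $\liminf\tau^{d/q}H_0(\tau)$, and then let $t\to0$. Since $H_0\le H$, both limits in (3) exist and agree. They are positive and finite by [5]. ∎
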